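# Transient Excitation and False Identification in the 2D Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinez, Strikwerda and Wan identify the viscosity of a periodic two-dimensional flow by minimizing the observed error of a nudging filter. They certify a critical point of this loss when a work functional $\mathsf W$ exceeds an excitation threshold. Their theorem requires the nudging parameter to dominate the initial enstrophy. We determine the cost of dropping this requirement, for a fixed admissible nudging parameter and resolution, and initial data of large size $\eta$ in $H^1$.

For a fully observed laminar flow with a small Kolmogorov force, we construct initial states of the filter for which the loss has a local minimum near a prescribed wrong viscosity on every window of length between $C\log\eta$ and $e^{c\eta}$. At this minimum, $\mathsf W$ exceeds the threshold by a factor $e^{c\eta}$. In a second example, for sufficiently large resolution and nudging parameter, the filter starts from the observed modes of a large true initial state. A false minimum then survives the removal of a spin-up interval of length $c\eta$. The data in both examples are symmetric and finely tuned.

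Both orders are optimal. For small, observed Kolmogorov forces and arbitrary data, every critical point is close to the true viscosity after a window $e^{C\eta}$ or a spin-up $C\eta$. For each reference flow allowed by their theorem, the threshold cannot be met on windows longer than $e^{C\eta}$.

**Contents.** 1. Introduction. 2. Mathematical Preliminaries. 3. Sensitivity Analysis. 4. On the Sharpness of the Exponential Window. A. A priori estimates. B. Existence of the unstable eigenfunction.

## 1. Introduction

When a physical parameter is fitted to observations of a fluid, the initial state is usually unknown as well. Nudging offers a way around this difficulty. A nudged model forgets its initial state exponentially fast, so one hopes to optimize over the parameter alone. An optimization algorithm, however, also uses the derivative of the state with respect to the parameter. This paper asks how long that derivative remembers the initial state, and whether the memory can make a wrong parameter look correct.

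We work with the Navier–Stokes equations for mean-free, divergence-free fields on $\mathbb T^2=[0,2\pi]^2$,
$$
\partial_tu+\nu Au+B(u,u)=f,\qquad u(0)=u_0. \tag{1.1}
$$
The viscosity $\nu$ is an unknown element of $\mathscr A=[\underline\nu,\bar\nu]$, where $\bar\nu=(1+\rho)\underline\nu$. One observes $P_Nu$, the projection of $u$ onto wavenumbers of modulus at most $N\in\mathbb N$. Let $Q_N=I-P_N$. For a trial viscosity $\hat\nu\in\mathscr A$, the filter is
$$
\partial_tv+\hat\nu Av+B(v,v)=f-\mu P_N(v-u),\qquad v(0)=P_Nu_0+Q_Nv_0. \tag{1.2}
$$
Write $|\cdot|$ for the $L^2$ norm, $\|\cdot\|=|\nabla\cdot|$, and $\hat v=\partial_{\hat\nu}v$. The loss on a window $[T,\tau]$ is
$$
\mathsf J(\hat\nu;T,\tau)=\frac12\int_T^\tau|P_N(v-u)|^2\,dt. \tag{1.3}
$$
We call $T$ the spin-up time. A *candidate* is a point $\hat\nu\in\mathscr A$ with $\mathsf J'(\hat\nu)(\nu'-\hat\nu)\geq0$ for all $\nu'\in\mathscr A$. Every local minimizer is a candidate.

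Martinez, Strikwerda and Wan [MSW] take $T=0$. They study the Gramian and a work functional which they introduce:
$$
\mathsf G(\hat\nu;\tau)=\int_0^\tau|P_N\hat v|^2\,dt,\qquad \mathsf W(\hat\nu;\tau)=-\int_0^\tau(Av,\hat v)\,dt. \tag{1.4}
$$
Let $U_j=\sup_{t\geq0}|A^{j/2}u|$, $F_j=\sup_{t\geq0}|A^{j/2}f|$ and $\eta_0=\|v(0)-u_0\|$, and let $c_L$ be the Ladyzhenskaya constant. Their hypotheses are
$$
0<\mu\leq\tfrac14\underline\nu N^2, \tag{1.5}
$$
$$
\mu\geq\max\Big\{\frac{18c_L^2U_1^2}{\underline\nu},\frac{F_0}{U_0},\frac{F_1}{U_1},\frac{F_2}{U_2}\Big\},\qquad 0<U_2<\infty, \tag{1.6}
$$
$$
\mu\geq\frac{18c_L^2}{\underline\nu}\sup_{0\leq t\leq\tau}\|v(t)\|^2. \tag{1.7}
$$
Under these hypotheses, [MSW, Theorem 3.11] asserts for $\tau\geq2/\mu$ and every candidate that
$$
\mathsf W\geq\omega_*\tau\quad\Longrightarrow\quad(\hat\nu-\nu)^2\,\mathsf W\leq O(\eta_0^2/N^2). \tag{1.8}
$$
The threshold $\omega_*$ is explicit. We need only two consequences of its formula:
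$$
4096(2+\rho)^2\frac{U_2^2}{\mu}\leq\omega_*\leq C(u,\mu,\rho)(1+\eta_0)^2. \tag{1.9}
$$

Synchronization of the state does not need (1.7), and it needs a bound on $u$ only for large times [AOT]. It is therefore natural to try to extend (1.8) to arbitrary initial data at fixed $\mu$ and $N$.

There is a second reason to try. In [MSW, Remark 3.14], a large initial enstrophy is proposed as a way of making the threshold attainable. We show in Corollary 4.2 that, under (1.5)–(1.7), the threshold can be met only if $\omega_*\tau\leq1/(6c_L^2)$. For a fixed flow and a fixed $\mu$, long excited windows thus require giving up (1.7).

### 1.1. Main Results

We assume (1.5) throughout. We fix $\mathscr A,\mu,N$ and let $\eta$ be a large bound for $\|u_0\|$ and $\|v(0)\|$. Our examples use the Kolmogorov force and flow
$$
f=(F\sin(k_fx_2),0),\qquad u_f=\frac{f}{\nu k_f^2},\qquad k_f\leq N, \tag{1.10}
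$$
with $F>0$ small and independent of $\eta$. The flow $u_f$ is then globally attracting and fully observed, and the filter settles in time $O(\log\eta)$. Fix any wrong viscosity $\nu_1\neq\nu$ in the interior of $\mathscr A$.

**(1) The excitation test can certify a wrong viscosity for exponentially long** (Theorem 3.4). Let $N\geq2$. We give one reference flow satisfying (1.6) and, for each large $\eta$, one initial state of the filter. For every $\tau\in[C\log\eta,e^{c\eta}]$, the loss $\mathsf J(\cdot\,;0,\tau)$ has a local minimizer at which
$$
|\hat\nu-\nu_1|\leq e^{-c\eta},\qquad\mathsf W\geq e^{c\eta}\omega_*\tau,\qquad\mathsf G\geq e^{c\eta}\tau .
$$
So (1.8) fails without (1.7). It fails even if the threshold and the error bound are both multiplied by any factor $e^{o(\eta)}$.

**(2) The standard initialization with a logarithmic spin-up does not remove false minima** (Theorem 3.5). Let $N\geq13$, $\mu\geq18\bar\nu$ and $v(0)=P_Nu_0$. There are true initial states with $\eta_0\leq C/\eta$ for which $\mathsf J(\cdot\,;T,\tau)$ has a local minimizer within $1/\eta$ of $\nu_1$ whenever
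$$
T\geq C\log\eta,\qquad\tau\geq T+1,\qquad\log\tau+2\mu T\leq c_0\,\eta/\nu .
$$
The constant $c_0$ is absolute. In particular, the exponential rate in the window length does not improve with $N$ or $\mu$.

**(3) These orders are optimal** (Theorems 4.3 and 4.4). For every reference flow satisfying (1.6), the inequality $\mathsf W\geq\omega_*\tau$ forces $\tau\leq e^{C\eta}/U_2^2$. For the small forces (1.10), arbitrary data of size $\eta$, and $\tau\geq T+1$,
$$
|\hat\nu-\nu|\leq\frac{e^{C\eta-\underline\nu T/8}}{\tau-T}\ \text{ for candidates},\qquad
|\hat\nu-\nu|\leq\frac{C\eta\,e^{-\underline\nu T/8}}{\sqrt{\tau-T}}\ \text{ for global minimizers}.
$$

In the settings of (1) and (2), therefore, global minimizers are accurate on windows $\tau\gg\eta^2$. Making all candidates accurate takes, in the worst case, a window $e^{\Theta(\eta)}$ or a spin-up $\Theta(\eta)$, respectively.

The mechanism is a shear of amplitude comparable to $\eta$, which lasts for about $\eta$ turnover times before viscosity removes it. In a suitable symmetry class it has exactly one unstable direction. We tune the data so that this direction stays unexcited when $\hat\nu=\nu_1$. A change of viscosity destroys the tuning, and the instability amplifies the change by $e^{c\eta}$. The state stays close to the shear while its sensitivity becomes exponentially large. An invariant cone fixes the sign of the sensitivity in the forced mode, and with it the sign of $\mathsf W$ in (1) and of $\mathsf J'$ in (2).

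### 1.2. Data Assimilation, Inverse Problems, and Hydrodynamic Stability

#### 1.2.1. Data assimilation

The filter (1.2) was analyzed by Azouani, Olson and Titi [AOT]. Its use for viscosity recovery began with [CHL], and convergence under a non-degeneracy condition was proved in [M]. The sensitivity equation was justified in [CL].

Ahmad, Biswas and Hoffman [ABH] use a loss with spin-up for the Lorenz system. They prove estimates under non-degeneracy assumptions and report non-convexity in computations. Newey and Whitehead [NW] obtain sensitivity asymptotics and an approximate Polyak–Łojasiewicz inequality for finite-dimensional systems started in an absorbing set. Our examples show what can happen for (1.1) when the data start far outside such a set.

#### 1.2.2. Inverse problems

Biswas and Hudson [BH] treat viscosity identification on the global attractor, and [RRW] treats the steady problem. Neither setting has an initial transient. The Kolmogorov examples of non-identifiability in [BH] and [MSW, Section 4.2] have $P_Nu=0$, and [MSW] place them on the insensitive side of their dichotomy. In our examples the observations determine $\nu$, and in (1) the wrong value passes the excitation test.

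Secondary minima are familiar in variational assimilation of chaotic systems [PVT]. See [C] for the uniqueness of critical points in a parabolic setting. We know of no earlier lower bound on the lifetime of false minima of a nudging loss.

#### 1.2.3. Hydrodynamic stability

The unstable eigenfunction comes from the continued fraction method of Meshalkin and Sinai [MS], used for the Euler equations in [FSV]. The splitting of the linearized Euler flow by an indefinite energy–enstrophy form appears in Lin and Xu [LX]. We also borrow Ważewski's shooting principle [W] and the invariant cones of inertial manifold theory [MPS]. Exponential upper bounds for derivatives of the solution map are standard consequences of Grönwall's inequality; see [Li] for a discussion of their dependence on the Reynolds number.

The new step is Proposition 3.3. It gives a signed exponential lower bound for the viscosity sensitivity along a nonlinear trajectory, through and beyond the decay of the shear.

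## 2. Mathematical Preliminaries

Let $H$ and $V$ be the spaces of mean-free, divergence-free fields in $L^2$ and $H^1$. On these spaces $A=-\Delta$. The term $B(u,v)$ is the Leray projection of $u\cdot\nabla v$. We write $b(u,v,w)=(B(u,v),w)$ and $DB(v)w=B(v,w)+B(w,v)$.

We denote the $L^p$ norm by $|\cdot|_p$ and set $\|\varphi\|_*=|(-\Delta)^{-1/2}\varphi|$. The same symbols are used for scalars. Unless stated otherwise, $c,C>0$ depend only on $\mathscr A,\mu,N$, and subscripts indicate further dependence.

### 2.1. Well-posedness

**Theorem 2.1** ([CF], [AOT], [CL]). *Let $f\in L^\infty(0,\infty;H)$ and $u_0,v_0\in V$. Then (1.1) and (1.2) have unique global solutions, which belong to $C([0,\tau];V)\cap L^2(0,\tau;D(A))$ for every $\tau$. The derivative $\hat v$ is the unique solution in this class of*
$$
\partial_t\hat v+\hat\nu A\hat v+\mu P_N\hat v+DB(v)\hat v=-Av,\qquad\hat v(0)=0. \tag{2.1}
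$$

The equations are polynomial in the unknown and the viscosity, and their linearizations are uniquely solvable in $L^2(0,\tau;D(A))\cap H^1(0,\tau;H)$. By the implicit function theorem, solutions depend smoothly on the viscosity and the data. In Section 3 all data, and hence all solutions, are smooth.

### 2.2. Inequalities

We use
$$
b(u,v,v)=0,\qquad b(v,v,Av)=0,\qquad|\varphi|_4^2\leq c_L|\varphi|\|\varphi\|,\qquad|Q_N\varphi|\leq N^{-1}\|\varphi\|. \tag{2.2}
$$
Set $R^2=\underline\nu\mu/(4c_L^2)$. If $\|\bar v\|\leq R$, then $|b(\varphi,\bar v,\varphi)|\leq\frac{\hat\nu}4\|\varphi\|^2+\frac\mu4|\varphi|^2$. Together with (1.5), this gives
$$
\hat\nu\|\varphi\|^2+\mu|P_N\varphi|^2+b(\varphi,\bar v,\varphi)\geq\frac{\hat\nu}2\|\varphi\|^2+\frac{3\mu}4|\varphi|^2. \tag{2.3}
$$

For mean-free scalars put $\mathcal B(z,\zeta)=(\nabla^\perp\Delta^{-1}z)\cdot\nabla\zeta$, where $\nabla^\perp=(-\partial_2,\partial_1)$. Put $\mathcal B'(z)\zeta=\mathcal B(z,\zeta)+\mathcal B(\zeta,z)$. Integration by parts and the embeddings $H^1\subset L^4$ and $H^2\subset L^\infty$ give
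$$
(\mathcal B(z,\zeta),\zeta)=0,\qquad(\mathcal B(z,z),\Delta^{-1}z)=0, \tag{2.4}
$$
$$
\|\mathcal B'(z)\zeta\|_*\leq C|z|\|\zeta\|,\qquad|(\mathcal B(z,\zeta),\varphi)|\leq C|z||\zeta||\nabla\varphi|_\infty. \tag{2.5}
$$

### 2.3. Linearization about a shear

Fix positive integers $k_f\leq N$ and $k$ with
$$
\tfrac32k_f\leq k<2k_f. \tag{2.6}
$$
Let $X$ be the real closed span in $L^2$ of the modes $\cos(j\cdot x)$ with $0\neq j\in k\mathbb Z\times k_f\mathbb Z$. The vorticity equations of (1.1) and (1.2) preserve $X$ when their data lie in $X$. Set
$$
\psi=\frac{\cos kx_1}{\sqrt2\,\pi},\qquad\chi_n=\frac{\cos(nkx_1+k_fx_2)}{\sqrt2\,\pi}\quad(n\in\mathbb Z).
$$
These functions are orthonormal. Let $Y$ be the closed span of the $\chi_n$. By (2.6), $\chi_0$ is the only mode of $X$ with $|j|<k$, and $\psi$ is the only mode with $|j|=k$.

Let $\mathcal D=-\hat\nu\Delta+\mu P_N$ and $d_0=\hat\nu k_f^2+\mu$, so that $\mathcal D\chi_0=d_0\chi_0$. Every other mode has $|j|^2-k_f^2\geq\frac59|j|^2$. Also $\mu\leq\frac14\hat\nu|j|^2$ when $|j|>N$. The eigenvalue $d_j$ of $\mathcal D$ on any mode other than $\chi_0$ therefore satisfies
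$$
d_j\geq d_0+\tfrac14\underline\nu|j|^2. \tag{2.7}
$$

Define $\Theta=I+k^2\Delta^{-1}$ and $[z,z']=(\Theta z,z')$. Then $\Theta\psi=0$ and $\Theta\chi_n=\theta_n\chi_n$, where $\theta_n=1-k^2/(n^2k^2+k_f^2)$. We have $\theta_0<0$, while $\Theta\geq c$ on $\{\psi,\chi_0\}^\perp$. The Euler operator linearized at $\psi$ is
$$
\mathcal L=-\mathcal B'(\psi)=-\frac{\sin kx_1}{\sqrt2\,\pi k}\,\partial_2\Theta,\qquad
\mathcal L\chi_n=\frac{k_f\theta_n}{2\sqrt2\,\pi k}(\chi_{n-1}-\chi_{n+1}). \tag{2.8}
$$
It is bounded on $Y$ and on $Y\cap H^1$. It annihilates $\psi$, and its range is orthogonal to $\psi$. Integration by parts gives
$$
[\mathcal Lz,z']=-[z,\mathcal Lz'],\qquad|(\mathcal Lz,z)|\leq C|z|^2,\qquad|(\nabla\mathcal Lz,\nabla z)|\leq C\|z\|^2. \tag{2.9}
$$

The next lemma is essentially classical. We prove it in Appendix B.

**Lemma 2.2.** *There are $\lambda>0$ and smooth $e_\pm\in Y$, depending only on $k_f$ and $k$, such that*
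$$
\mathcal Le_\pm=\pm\lambda e_\pm,\qquad[e_\pm,e_\pm]=0,\qquad[e_+,e_-]=-1,\qquad(e_+,\chi_0)>0,
$$
*and $(e_\pm,\chi_n)\neq0$ for all $n$. Define*
$$
p(z)=-[z,e_-],\qquad q(z)=-[z,e_+],\qquad\mathcal N(z)=[z,z]+2p(z)q(z)+q(z)^2.
$$
*Then, for $z\in X$ orthogonal to $\psi$,*
$$
c|z-p(z)e_+|^2\leq\mathcal N(z)\leq C|z-p(z)e_+|^2. \tag{2.10}
$$

Write $\mathcal N(\cdot,\cdot)$ for the associated symmetric bilinear form. By (2.9),
$$
p(\mathcal Lz)=\lambda p(z),\qquad q(\mathcal Lz)=-\lambda q(z),\qquad\mathcal N(\mathcal Lz,z)=-\lambda q(z)^2. \tag{2.11}
$$
Hence $e^{r\mathcal L}$ is bounded on $Y_0=Y\cap\ker p$, uniformly in $r\geq0$. Since $e_-$ is smooth,
$$
\Gamma(z)=\int_0^\infty e^{-\lambda r}p(\Delta e^{r\mathcal L}z)\,dr
$$
is a bounded functional on $Y_0$. It measures how a change of viscosity feeds the unstable direction. As $p(\chi_n)\neq0$, we may also set $\chi_n'=\chi_n/p(\chi_n)$.

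**Lemma 2.3.** *There is $\phi\in\operatorname{span}\{\chi_1,\dots,\chi_4\}$ with $p(\phi)=0$ and $\Gamma(\phi)=1$.*

*Proof.* For $y\in Y_0$, integration in $r$ gives $\Gamma((\lambda-\mathcal L)y)=p(\Delta y)$. Take $y=\chi_n-p(\chi_n)e_+$. Then $(\lambda-\mathcal L)y=(\lambda-\mathcal L)\chi_n$ lies in $Y_0\cap\operatorname{span}\{\chi_{n-1},\chi_n,\chi_{n+1}\}$, and
$$
p(\Delta y)=-p(\chi_n)\big(n^2k^2+k_f^2+p(\Delta e_+)\big).
$$
This cannot vanish for both $n=2$ and $n=3$. ∎

## 3. Sensitivity Analysis

Both examples lead to a vorticity equation in $X$ of the form
$$
\partial_t\zeta+\mathcal D\zeta+\mathcal B(\zeta,\zeta)=h(t)\psi+g(t),\qquad\zeta(0)=a\psi+z(0). \tag{3.1}
$$
Here $a$ is large, $g$ and $z(0)$ are orthogonal to $\psi$, and the data do not depend on $\hat\nu$. In Section 3.1 we also allow $\mu=0$, in order to cover the reference flow.

Write $\zeta=s\psi+z$ with $z\perp\psi$. Abbreviate $p=p(z)$, $q=q(z)$ and $\ell=(z,\chi_0)$. Hats denote derivatives in $\hat\nu$. Then
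$$
\partial_t\zeta+\mathcal D\zeta=s\mathcal Lz-\mathcal B(z,z)+h\psi+g, \tag{3.2}
$$
$$
\partial_t\hat\zeta+\mathcal D\hat\zeta=s\mathcal L\hat z-\mathcal B'(z)\hat\zeta+\Delta\zeta,\qquad\hat\zeta(0)=0. \tag{3.3}
$$
Let $\tilde s$ solve $\dot{\tilde s}+(\mathcal D\psi,\psi)\tilde s=h$ with $\tilde s(0)=a$. Testing (3.2) with $\psi$ and using (2.5) gives
$$
|s(t)-\tilde s(t)|\leq C\sup_{[0,t]}|z|^2. \tag{3.4}
$$

### 3.1. Trapped Trajectories

Given $\kappa\in[k^2\underline\nu,k^2\bar\nu]$ and $1\leq S<a$, put
$$
\bar a(t)=ae^{-\kappa t},\qquad t_0=\kappa^{-1}\log(a/S),
$$
so that $\bar a(t_0)=S$. We always choose $S$ large first, then $\delta$ small depending on $S$, and $a$ last. Constants never depend on $a$.

We call a solution *$\delta$-trapped* on a time interval starting at $0$ if $|z(0)|\leq\delta$ and the following hold on that interval:

- $|g|\leq\delta$ and $|h|\leq2\mu a$;
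- $|p|\leq\delta$ and $\frac12\bar a-\delta\leq\tilde s\leq2\bar a+\delta$ at times $t\leq t_0$;
- $|\tilde s|\leq2Se^{-\underline\nu(t-t_0)}+\delta$ at times $t\geq t_0$.

The only condition here that is not on the data is the bound on the scalar $p$. It controls the whole solution.

**Lemma 3.1.** *There is $C_1$ such that the following holds for $S\geq C_1$ and $\delta\leq\delta_0(S)$. While a solution is $\delta$-trapped,*
$$
|z|\leq C_1\delta,\qquad\tfrac13\bar a\leq s\leq3\bar a,\qquad|\dot p-\lambda sp|\leq C_1\delta\qquad(t\leq t_0), \tag{3.5}
$$
$$
|z|\leq C_S\delta,\qquad|s|\leq2Se^{-\underline\nu(t-t_0)}+2\delta\qquad(t\geq t_0), \tag{3.6}
$$
$$
\frac d{dt}[z,z]\leq-c\|z\|^2+C,\qquad|[z,z]|\leq1. \tag{3.7}
$$
*If it is $\delta$-trapped on $[0,1]$ and $t_0\geq1$, then $|p(0)|\leq C/a$.*

*Proof.* Test (3.2) with $\Theta z$. Both $s\mathcal Lz$ and $\mathcal B(z,z)$ drop out, by (2.9) and (2.4). By (2.7),
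$$
\frac d{dt}[z,z]+2d_0[z,z]+c\|z-\ell\chi_0\|^2\leq C\delta|z|. \tag{3.8}
$$

Let $t\leq t_0$ and suppose that $Z=\sup_{[0,t]}|z|\leq1$. For large $S$, (3.4) gives $\frac13\bar a\leq s\leq3\bar a$ on $[0,t]$. By (2.11), (2.5) and the smoothness of $e_\pm$,
$$
|\dot p-\lambda sp|+|\dot q+\lambda sq|\leq C(Z+\delta).
$$
Since $s\geq S/3$, this yields $|q|\leq C\delta+CZ/S$. From (3.8) we get $[z,z]\leq C\delta^2+C\delta Z$. By (2.10), $|z|^2\leq C([z,z]+(p+q)^2)$, so
$$
Z^2\leq C\delta^2+C\delta Z+CZ^2/S^2.
$$
For large $S$ this gives $Z\leq C\delta$, with $C$ independent of $S$. For small $\delta$, continuity removes the assumption $Z\leq1$. This proves (3.5).

For $t\geq t_0$, testing (3.2) with $z$ gives
$$
\tfrac12\tfrac d{dt}|z|^2+\underline\nu|z|^2\leq C|s||z|^2+\delta|z|.
$$
As long as the right side of (3.4) is at most $\delta$, the bound on $s$ in (3.6) holds. Grönwall's inequality then gives $|z|\leq C_S\delta$. For small $\delta$ this closes the continuity argument and proves (3.6). Now (3.7) follows from (3.8).

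Finally, $s\geq ca$ on $[0,1]$. Integrating the last inequality of (3.5) backward from $t=1$ gives $|p(0)|\leq\delta e^{-ca}+C\delta/a$. ∎

We obtain trapped solutions from the following form of Ważewski's principle.

**Lemma 3.2.** *Let $\Omega=[-\varepsilon,\varepsilon]^n$. Let $\mathbf p:[0,t_0]\times\Omega\to\mathbb R^n$ be continuous and $C^1$ in time, with $\mathbf p(0;\sigma)=\sigma$. Suppose that $p_i(t)\dot p_i(t)>0$ whenever $\mathbf p([0,t];\sigma)\subset\Omega$ and $|p_i(t)|=\varepsilon$. Then for some $\sigma$ the path stays in $\Omega$ on $[0,t_0]$ and $\mathbf p(t_0;\sigma)=0$.*

*Proof.* Let $t(\sigma)$ be the first time the path meets $\partial\Omega$, or $t_0$ if it never does. A path that meets $\partial\Omega$ before $t_0$ leaves $\Omega$ immediately, so $t(\sigma)$ is continuous. Thus $\sigma\mapsto\mathbf p(t(\sigma);\sigma)$ is a continuous map of $\Omega$ to itself which fixes $\partial\Omega$ pointwise. By Brouwer's theorem it has a zero. At a zero, $t(\sigma)=t_0$. ∎

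### 3.2. Growth and Sign of the Sensitivity

**Proposition 3.3.** *Let $S$ be sufficiently large, and let $\delta$ be sufficiently small depending on $S$. Let $z_\circ\in Y_0$ be a trigonometric polynomial with $\Gamma(z_\circ)>0$, and let $a\geq a_0(S,\delta,z_\circ)$. Suppose that $z(0)=z_\circ+\sigma\chi_1'$ and that, at some $\hat\nu\in\mathscr A$, the solution is $\delta$-trapped on $[0,\infty)$. Then at this $\hat\nu$,*
$$
\Lambda:=\hat p(t_0)\geq e^{\lambda a/(7\kappa)},
$$
*and there is $t_1>t_0$ such that:*

*(i) $|\hat\zeta(t)|\leq C_S\big(\Lambda e^{-\underline\nu|t-t_0|/2}+1\big)$ for all $t\geq0$;*

*(ii) $|\hat\zeta|\leq C\hat\ell$ on $[1,t_1]$;*

*(iii) $\hat\ell(t)\geq c_S\Lambda e^{-(d_0+\underline\nu)(t-t_0)}$ on $[t_0-1,t_1]$;*

*(iv) $|\hat\zeta|\leq C_Sa$ on $[t_1,\infty)$.*

*If $\Gamma(z_\circ)<0$, the same statements hold for $-\hat\zeta$.*

*Proof.* The sign of the source $\Delta\zeta$ in (3.3) is used only in Step 1, so it suffices to treat $\Gamma(z_\circ)>0$. By Lemma 3.1, $|\sigma|=|p(0)|\leq C/a$.

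**Step 1: the initial layer.** Fix a large $M$ and work on $[0,M/a]$. Constants $C_M$ may also depend on $z_\circ$. Since $|\dot s|\leq Ca$, we have $|s-a|\leq CM$.

Test (3.2) with $-\Delta z$. Use (2.9) and the bound $|(\mathcal B(z,z),\Delta z)|\leq C|z|\|z\|^{1/2}|\Delta z|^{3/2}$. This gives $\frac d{dt}\|z\|^2\leq Ca\|z\|^2+C$, so $\|z\|\leq C_M$.

The difference $\varrho(t)=z(t)-e^{at\mathcal L}z_\circ$ therefore satisfies
$$
|\varrho(0)|\leq C/a,\qquad\|\varrho\|\leq C_M,\qquad\|\partial_t\varrho-a\mathcal L\varrho\|_*\leq C_M.
$$
Hence $\frac d{dt}|\varrho|^2\leq Ca|\varrho|^2+C_M$, and $|\varrho|\leq C_Ma^{-1/2}$. In particular $|p|=|p(\varrho)|\leq C_Ma^{-1/2}$.

Testing (3.3) with $\hat z$ and with $\psi$, and using (2.5), gives
$$
\frac d{dt}|\hat z|^2\leq Ca|\hat z|^2+C\hat s^2+C_M,\qquad|\dot{\hat s}|\leq C(|\hat\zeta|+s). \tag{3.9}
$$
Together these imply $\frac d{dt}|\hat\zeta|^2\leq Ca(|\hat\zeta|^2+1)+C_M$, so $|\hat\zeta|\leq C_M$. Inserting this into (3.9) gives $|\hat z|\leq C_Ma^{-1/2}$ and, for large $a$, $|\hat s|\leq CM$.

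Now apply $p$ to (3.3). Since $-\mathcal B'(z)\psi=\mathcal Lz$,
$$
\dot{\hat p}=\lambda s\hat p+\lambda\hat sp+p(\Delta z)+O(|\hat z|). \tag{3.10}
$$
On $[0,M/a]$ the right side equals $\lambda s\hat p+p(\Delta e^{at\mathcal L}z_\circ)+O_M(a^{-1/2})$. Consequently
$$
a\hat p(M/a)=e^{\lambda M}\int_0^Me^{-\lambda r}p(\Delta e^{r\mathcal L}z_\circ)\,dr+O_M(a^{-1/2})\geq\tfrac12\Gamma(z_\circ)e^{\lambda M}, \tag{3.11}
$$
provided that $M$, and then $a$, are large.

**Step 2: growth until $t_0$.** Equation (3.10) and the second inequality of (3.9) hold on all of $[0,t_0]$.

We can write $\mathcal N(z,z')=((I+\mathcal R)z,z')$, where $\mathcal R$ is symmetric and bounded from $L^2$ to $H^2$, and $(I+\mathcal R)\psi=0$. Test (3.3) with $(I+\mathcal R)\hat z$. The term $s\mathcal N(\mathcal L\hat z,\hat z)$ is nonpositive by (2.11). Thus
$$
\tfrac12\tfrac d{dt}\mathcal N(\hat z)+\underline\nu\|\hat z\|^2\leq C|\hat z|^2+C\big(\delta\|\hat\zeta\|+\|z\|\big)\|\hat z\|.
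$$
For small $\delta$ this gives $\frac d{dt}\mathcal N(\hat z)\leq C|\hat\zeta|^2+C\|z\|^2$.

By (3.7), there is $C_2$ such that the terms in $\|z\|^2$ are absorbed in the derivative of
$$
m^2:=M^2+\hat s^2+\mathcal N(\hat z)+C_2[z,z].
$$
For large $M$ we have $m\geq M/2$ and $|\hat\zeta-\hat pe_+|\leq Cm$. Step 1 gives $m(M/a)\leq CM$. Moreover,
$$
\frac d{dt}m^2\leq C(m^2+\hat p^2+sm),\qquad|\dot{\hat p}-\lambda s\hat p|\leq C(|\hat p|+m). \tag{3.12}
$$
Let $\xi=\hat p/m$. Wherever $\xi\geq0$, and for large $M$,
$$
\dot\xi\geq\lambda s\xi-C(1+\xi)-C\xi\big(1+\xi^2+s/M\big)\geq\tfrac\lambda4\bar a\xi-C(1+\xi^3).
$$

The constants here do not depend on $M$, $S$ or $z_\circ$. Choose $K$ large in terms of these constants and $e_+$. Require $S\geq K^3$ and $\lambda S\geq12(\kappa+\underline\nu)$. In the region $K/\bar a\leq\xi\leq K$ we have $1+\xi^3\leq2\bar a\xi/K$, and so
$$
\dot\xi\geq\tfrac\lambda8\bar a\xi.
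$$
Both $\xi$ and $\bar a\xi$ increase in this region.

By (3.11), $\bar a\xi\geq c\,\Gamma(z_\circ)e^{\lambda M}/M$ at time $M/a$. Fix $M$ so that this exceeds $K$. Then $\xi\geq K/\bar a$ on $[M/a,t_0]$. Also, $\xi$ reaches $K$ within time $O(a^{-1}\log a)$ and cannot fall below it before $t_0$. Hence $\xi\geq K$ on $[1,t_0]$.

Since $m\leq\bar a\hat p/K$ and $K$ is large, (3.12) gives
$$
\tfrac\lambda6\bar a\leq\dot{\hat p}/\hat p\leq4\lambda\bar a\qquad\text{on }[M/a,t_0]. \tag{3.13}
$$
Note that $\int_0^{t_0}\bar a\,dt=(a-S)/\kappa$. From (3.11) and (3.13) we obtain $\Lambda\geq e^{\lambda a/(7\kappa)}$ for large $a$, as well as
$$
e^{ca}\leq\hat p(1)\leq e^{-ca}\Lambda,\qquad\hat p\geq c_S\Lambda\ \text{ on }[t_0-1,t_0]. \tag{3.14}
$$
On $[M/a,t_0]$ we also have
$$
|\hat\zeta|\leq C\bar a\hat p\leq CS\Lambda e^{(\kappa-\lambda S/6)(t_0-t)}.
$$
On $[0,M/a]$, $|\hat\zeta|\leq C_M\leq\Lambda e^{-\underline\nu t_0}$ for large $a$. This proves (i) for $t\leq t_0$.

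Put $\hat y=\hat\zeta-\hat\ell\chi_0$. On $[1,t_0]$ we have $|\hat\zeta-\hat pe_+|\leq C\hat p/K$. By Lemma 2.2, $(e_+,\chi_0)>0$ and $e_+$ is not a multiple of $\chi_0$. For large $K$, therefore,
$$
\hat\ell\geq c\hat p,\qquad|\hat y|\geq c\hat p,\qquad|\hat\zeta|\leq C\hat p\qquad\text{on }[1,t_0]. \tag{3.15}
$$
With (3.14), this proves (ii) and (iii) for $t\leq t_0$.

**Step 3: decay after $t_0$.** Test (3.3) with $\hat\zeta$ and use (2.5), (2.9) and (3.6). For small $\delta$,
$$
\frac d{dt}|\hat\zeta|^2+\big(\underline\nu-CSe^{-\underline\nu(t-t_0)}\big)|\hat\zeta|^2\leq C\|\zeta\|^2.
$$
By (3.6) and (3.7), $\int_t^{t+1}\|\zeta\|^2\leq C_S$ for $t\geq t_0$. Hence
$$
|\hat\zeta(t)|\leq C_S\big(|\hat\zeta(t')|e^{-\underline\nu(t-t')/2}+1\big),\qquad t\geq t'\geq t_0. \tag{3.16}
$$
This completes (i). Let $t_1$ be the first time after $t_0$ at which $\hat\ell=a$. For large $a$ it exists, by (i) and because $\hat\ell(t_0)\geq c\Lambda>a$.

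**Step 4: an invariant cone.** Let $\mathcal Q_0=[\hat z,\hat z]+\hat s^2$, and test (3.3) with $\Theta\hat z+\hat s\psi$. The term $s\mathcal L\hat z$ drops out. By (2.7) and (2.5),
$$
\tfrac12\dot{\mathcal Q}_0+d_0\mathcal Q_0+c\|\hat y\|^2\leq C\big(|z|\|\hat\zeta\|+\|\zeta\|\big)\|\hat\zeta\|\leq C_S\delta\|\hat\zeta\|^2+C\delta^{-1}\|\zeta\|^2.
$$
Set $\mathcal Q=\mathcal Q_0+C_\delta([z,z]+1)$, with $C_\delta$ so large that (3.7) absorbs the term in $\|z\|^2$. For small $\delta$, after renaming constants,
$$
\dot{\mathcal Q}+2d_0\mathcal Q\leq-c|\hat y|^2+C_S\delta\hat\ell^2+C_\delta(1+s^2), \tag{3.17}
$$
$$
c|\hat y|^2-C\hat\ell^2\leq\mathcal Q\leq C|\hat y|^2-c\hat\ell^2+C_\delta. \tag{3.18}
$$

On $[1,t_0]$ the right side of (3.17) is at most $-c\hat p^2$, by (3.15) and $\hat p\geq e^{ca}$. Integrating and using (3.14), we find
$$
\mathcal Q(t_0)\leq C\hat p(1)^2-c_S\Lambda^2<0.
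$$
Suppose that $\mathcal Q$ has a first zero in $(t_0,t_1]$. At that time $\hat\ell\geq a$ and $|s|\leq3S$, and $|\hat y|^2\geq c\hat\ell^2-C_\delta$ by (3.18). For small $\delta$ and large $a$, (3.17) gives $\dot{\mathcal Q}<0$ there, which is impossible.

Thus $\mathcal Q<0$ on $[t_0,t_1]$, and (3.18) gives (ii). On this interval, testing (3.3) with $\chi_0$ now yields
$$
\dot{\hat\ell}+d_0\hat\ell\geq-C(|s|+|z|)\hat\ell\geq-\big(CSe^{-\underline\nu(t-t_0)}+\underline\nu\big)\hat\ell.
$$
This proves (iii). Finally, (iv) follows from (ii) and (3.16) with $t'=t_1$. ∎

### 3.3. Main Theorems

In this subsection $\nu\in\mathscr A$ and $\nu_1\in(\underline\nu,\bar\nu)\setminus\{\nu\}$ are fixed, and constants may depend on them. For the force (1.10), $\operatorname{curl}f=-\tilde F\chi_0$ with $\tilde F=\sqrt2\,\pi k_fF$.

**Theorem 3.4.** *Let $N\geq2$ and assume (1.5). Let $f$ be given by (1.10) with $k_f=N$ and $F>0$ sufficiently small, and let*
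$$
u(t)=\Big(1+\frac{\nu N^2}{\mu}e^{-\nu N^2t}\Big)u_f.
$$
*Then $u$ solves (1.1) and satisfies (1.6). There are $c_1,C_F>0$ such that, for every $\eta\geq C_F$, some trigonometric polynomial $v_0$ with $\|v(0)\|\leq\eta$ and $\eta_0\leq\eta$ has the following property. For every*
$$
C_F\log\eta\leq\tau\leq e^{c_1\eta},
$$
*the loss $\mathsf J(\cdot\,;0,\tau)$ has an interior local minimizer $\hat\nu_\tau$ with*
$$
|\hat\nu_\tau-\nu_1|\leq e^{-c_1\eta},\qquad\mathsf W(\hat\nu_\tau;\tau)\geq e^{c_1\eta}\omega_*\tau,\qquad\mathsf G(\hat\nu_\tau;\tau)\geq e^{c_1\eta}\tau.
$$

The decaying part of $u$ is included only to meet the conditions $\mu\geq F_j/U_j$ in (1.6).

**Theorem 3.5.** *There is an absolute constant $c_0>0$ for which the following holds. Let $N\geq13$ and $18\bar\nu\leq\mu\leq\frac14\underline\nu N^2$. Let $f$ be given by (1.10) with $k_f=2$ and $F>0$ sufficiently small. There is $C_F>0$ such that, for every $\eta\geq C_F$, some trigonometric polynomial $u_0$ with*
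$$
\|u_0\|\leq\eta,\qquad\|Q_Nu_0\|\leq C/\eta
$$
*has the following property. For the filter started at $v(0)=P_Nu_0$, the loss $\mathsf J(\cdot\,;T,\tau)$ has an interior local minimizer within $1/\eta$ of $\nu_1$ whenever*
$$
T\geq C_F\log\eta,\qquad\tau\geq T+1,\qquad\log\tau+2\mu T\leq c_0\,\eta/\nu. \tag{3.19}
$$

*Proof of Theorem 3.4.* The field $u$ is a shear, so $B(u,u)=0$ and (1.1) holds. We have $F_j/U_j=\mu\nu N^2/(\mu+\nu N^2)\leq\mu$ and $U_1\leq CF$. This gives (1.6) for small $F$.

Take $k=2N-1$, $\kappa=\nu_1k^2$, $a=\eta/2$ and $c_1=\lambda/(42\kappa)$. Then (2.6) holds, and on $X$ the operator $P_N$ is the projection onto $\chi_0$. Write $\operatorname{curl}u=\ell_u\chi_0$. The vorticity of the filter solves (3.1) with
$$
h=0,\qquad g=(\mu\ell_u-\tilde F)\chi_0,\qquad\tilde s=ae^{-\hat\nu k^2t}.
$$
The conditions on $\tilde s$ in the definition of trapping hold when $|\hat\nu-\nu_1|\leq1/a$ and $a$ is large.

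**The initial state.** For small $\varepsilon>0$ and $|\sigma|\leq\varepsilon$, set
$$
z_\circ=\varepsilon\phi+\ell_u(0)\big(\chi_0-p(\chi_0)\chi_1'\big),\qquad\operatorname{curl}v_0=a\psi+z_\circ+\sigma\chi_1'.
$$
Then $P_Nv_0=u(0)$, so $v(0)=v_0$. Also $p(0)=\sigma$, and $\|v_0\|$ and $\eta_0$ are at most $\eta$ for large $\eta$.

If $F\leq c\varepsilon$, then $\Gamma(z_\circ)>0$, and $|z(0)|$, $|g|$ and $|\ell_u|$ are at most $C_3\varepsilon$. Here $C_3\geq1$ does not depend on $S$. Fix $S$ and $\delta$ as in Lemma 3.1 and Proposition 3.3, with $\lambda S>3C_1C_3$, and require $C_3\varepsilon<\delta$.

Let $\hat\nu=\nu_1$. As long as $|p|\leq\varepsilon$ and $t\leq t_0$, the solution is $C_3\varepsilon$-trapped. By (3.5), $p\dot p>0$ when $|p|=\varepsilon$. Lemma 3.2 gives a value of $\sigma$ with $|p|\leq\varepsilon$ on $[0,t_0]$ and $p(t_0)=0$. We fix this value. By Lemma 3.1,
$$
|\ell(t;\nu_1)-\ell_u(t)|\leq C_S\varepsilon\qquad\text{for all }t\geq0. \tag{3.20}
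$$

**A narrow well.** Let $I=[\nu_-,\nu_+]$ be the connected component of $\nu_1$ in
$$
\Big\{\hat\nu:\ |\hat\nu-\nu_1|\leq1/a,\ \ \max_{[0,t_0]}|p(\cdot\,;\hat\nu)|\leq\delta\Big\}.
$$
It contains $\nu_1$ in its interior. Proposition 3.3 applies at every point of $I$ and gives
$$
\partial_{\hat\nu}p(t_0;\hat\nu)=\Lambda(\hat\nu)\geq e^{3c_1\eta}.
$$
Hence $|I|\leq2\delta e^{-3c_1\eta}<1/a$. It follows that $\max_{[0,t_0]}|p|=\delta$ at $\nu_\pm$. By (3.5), $p\dot p>0$ when $|p|=\delta$, so this maximum can occur only at $t_0$. Therefore
$$
\int_{\nu_1}^{\nu_\pm}\Lambda(\hat\nu)\,d\hat\nu=p(t_0;\nu_\pm)=\pm\delta. \tag{3.21}
$$

Let $2t_0\leq\tau\leq e^{c_1\eta}$, and put $D_\pm(t)=\ell(t;\nu_\pm)-\ell(t;\nu_1)$. Integrate (iii) and (i) of Proposition 3.3 in $\hat\nu$, and use (3.21). This gives
$$
|D_\pm|\geq c_S\delta\ \text{ on }[t_0-1,t_0],\qquad\int_0^\tau|D_\pm|\,dt\leq C_S(\delta+\tau|I|)\leq C_S\delta.
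$$
Since $|P_N(v-u)|^2=N^{-2}(\ell-\ell_u)^2$, (3.20) yields
$$
2N^2\big(\mathsf J(\nu_\pm)-\mathsf J(\nu_1)\big)=\int_0^\tau\Big(D_\pm^2+2D_\pm\big(\ell(t;\nu_1)-\ell_u\big)\Big)dt\geq c_S\delta^2-C_S\varepsilon\delta.
$$
Choose $\varepsilon$, depending only on $S$ and $\delta$, so that this is positive. The minimum of $\mathsf J$ over $I$ is then attained at an interior point $\hat\nu_\tau$.

**Excitation.** At $\hat\nu_\tau$, part (iii) gives $\mathsf G=N^{-2}\int_0^\tau\hat\ell^2\,dt\geq c_S\Lambda^2$. This proves the bound on $\mathsf G$.

For $\mathsf W$, write the energy balance of (1.2) as
$$
\tfrac12|v(\tau)|^2-\tfrac12|v(0)|^2+\hat\nu\int_0^\tau\|v\|^2dt=\int_0^\tau(f-\mu P_Nu,v)\,dt-2\mu\mathsf J.
$$
Differentiate in $\hat\nu$ and use $\mathsf J'(\hat\nu_\tau)=0$. We obtain
$$
2\hat\nu_\tau\mathsf W=\int_0^\tau\|v\|^2dt+(v(\tau),\hat v(\tau))+\frac{\tilde F}{N^2}\int_0^\tau\Big(1-\frac{\mu}{\nu N^2}-e^{-\nu N^2t}\Big)\hat\ell\,dt. \tag{3.22}
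$$

The weight in the last integral has modulus at most $1$. It is at least $\frac12$ for $t\geq t_2:=1+(\log4)/(\nu N^2)$. We split that integral into three parts.

- On $[0,t_2]$, part (i) bounds it by $C_S(\Lambda e^{-\underline\nu t_0/2}+1)$ in modulus.
- On $[t_2,\min\{t_1,\tau\}]$, parts (ii) and (iii) show that it is at least $c_S\Lambda$.
- On the remaining interval, part (iv) bounds it by $C_Sa\tau$ in modulus.

Since $\tau\geq2t_0$, (3.6) and (i) also give $|(v(\tau),\hat v(\tau))|\leq C_S(\Lambda e^{-\underline\nu t_0/2}+1)$.

As $\eta\to\infty$ we have $t_0\to\infty$ and $a\tau=o(\Lambda)$. Hence (3.22) gives $\mathsf W\geq c_SF\Lambda\geq c_SFe^{3c_1\eta}$ for large $\eta$. By (1.9), $e^{c_1\eta}\omega_*\tau\leq C_F\eta^2e^{2c_1\eta}$. This proves the bound on $\mathsf W$. Since $2t_0\leq C\log\eta$, the proof is complete. ∎

*Proof of Theorem 3.5.* Take $k=3$, $\kappa=9\nu$, $a=\eta/2$ and $c_0=\lambda/144$. Since $(k_f,k)=(2,3)$, the constant $c_0$ is absolute. The projection $P_N$ fixes $\psi,\chi_0,\dots,\chi_4$ and annihilates $\chi_N$.

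**The initial state.** Let $F\leq\varepsilon$ and $z_\circ=-\varepsilon\phi$. For $(\sigma_u,\sigma)\in[-\varepsilon,\varepsilon]^2$, set
$$
\operatorname{curl}u_0=a\psi+z_\circ+\sigma\chi_1'+(\sigma_u-\sigma)\chi_N'.
$$
Then $\operatorname{curl}v(0)=a\psi+z_\circ+\sigma\chi_1'$. Write $\operatorname{curl}u=s_u\psi+z_u$ and $p_u=p(z_u)$. At time zero, $(p_u,p)=(\sigma_u,\sigma)$.

The reference vorticity solves (3.1) with viscosity $\nu$, no nudging, $h=0$, $g=-\tilde F\chi_0$ and $\tilde s=\bar a$. The filter, at $\hat\nu=\nu_1$, solves (3.1) with
$$
h=\mu s_u,\qquad g=\mu P_Nz_u-\tilde F\chi_0.
$$
Put $\gamma=\mu+9(\nu_1-\nu)$, which lies in $[\mu/2,3\mu/2]$. By (3.4) for the reference flow, the filter has
$$
\tilde s(t)=\bar a(t)\Big(e^{-\gamma t}+\frac\mu\gamma(1-e^{-\gamma t})\Big)+O\Big(\sup_{[0,t]}|z_u|^2\Big). \tag{3.23}
$$
The factor in parentheses lies in $[\frac23,2]$.

Suppose that $|p_u|,|p|\leq\varepsilon$ on $[0,t]$, where $t\leq t_0$. The reference flow is then $C\varepsilon$-trapped, so $|z_u|\leq C\varepsilon$ by (3.5). By (3.23) and the formulas for $g$ and $h$, both flows are $C_4\varepsilon$-trapped on $[0,t]$, with $C_4$ independent of $S$.

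Fix $S$ and $\delta$ as in Lemma 3.1 and Proposition 3.3, with $\lambda S>3C_1C_4$. For small $\varepsilon$, (3.5) verifies the hypothesis of Lemma 3.2 for $(p_u,p)$. We may therefore fix $(\sigma_u,\sigma)$ so that $|p_u|,|p|\leq\varepsilon$ on $[0,t_0]$.

Lemma 3.1 gives $|\sigma_u|+|\sigma|\leq C/a$, which proves the bounds on $u_0$. It also gives $|z_u|\leq C_S\varepsilon$ for all time. If $\varepsilon$ is small in terms of $S$ and $\delta$, the filter at $\nu_1$ is thus $\delta$-trapped on $[0,\infty)$. Since $\Gamma(z_\circ)<0$, Proposition 3.3 applies to $-\hat\zeta$.

**The slope at $\nu_1$.** Choose $C_F$ so large that $T\geq t_0$ and $\eta e^{-\underline\nu T/4}\leq\eta^{-2}$. Let $v_f$ be the steady filter (A.3). By Lemma A.2, for all $\hat\nu\in\mathscr A$ and $t\geq T$,
$$
|(v-u)-(v_f-u_f)|\leq C\eta^{-2}e^{-\underline\nu(t-T)/4},\qquad
\operatorname{curl}(v_f-u_f)=\frac{\tilde F(\hat\nu-\nu)}{\nu d_0}\chi_0. \tag{3.24}
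$$

Let $\varsigma=\operatorname{sgn}(\nu_1-\nu)$ and $\hat\nu=\nu_1$. We have $d_0+\underline\nu\leq2\mu$ and $c_0\eta/\nu=\lambda a/(8\kappa)$. By (iii) and (3.19),
$$
-\hat\ell\geq c_S\Lambda e^{-2\mu(T+1)}\geq c_S\,\tau e^{\lambda a/(56\kappa)}\qquad\text{on }[t_0,\min\{T+1,t_1\}].
$$
Comparison with (iv) shows that $t_1>T+1$ for large $\eta$.

On $[T,t_1]$, (3.24) and (ii) give
$$
\varsigma\,(P_N(v-u),\hat v)\leq-(cF-C\eta^{-2})|\hat\ell|.
$$
After $t_1$, the left side is at most $C_Sa$ by (iv). For large $\eta$, integration yields
$$
\varsigma\,\mathsf J'(\nu_1;T,\tau)\leq-c_SF\tau e^{\lambda a/(56\kappa)}+C_Sa\tau<0. \tag{3.25}
$$

**The local minimum.** Let $\mathsf j(\hat\nu)=\frac12|v_f-u_f|^2$. By (3.24), $|\mathsf J-(\tau-T)\mathsf j|\leq C\eta^{-2}$ on $\mathscr A$. Put $\nu_2=\nu_1+\varsigma/\eta$. By (A.4), $\mathsf j(\nu_2)-\mathsf j(\nu_1)\geq cF^2/\eta$. Hence $\mathsf J(\nu_2)>\mathsf J(\nu_1)$ for large $\eta$.

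By (3.25), $\mathsf J$ initially decreases as $\hat\nu$ moves from $\nu_1$ toward $\nu_2$. It therefore has a local minimizer strictly between them. ∎

**Remark 3.6.** Neither theorem contradicts [MSW, Theorem 3.11]. The first violates (1.7), and the second also violates the bound on $U_1$ in (1.6). These violations are transient. By Lemma A.1 with $U=O(F)$, the required bounds on $\|u(t)\|$ and $\|v(t)\|$ hold for all $t\geq C\log\eta$.

**Remark 3.7.** These are worst-case results. The data lie in the symmetry class $X$ and are chosen by shooting. We make no claim about typical data.

## 4. On the Sharpness of the Exponential Window

No symmetry is assumed in this section.

### 4.1. General reference flows

We first separate the persistent and transient parts of the work, by a variant of the argument in [MSW, Corollary 3.4]. Let $w=v-u$.

**Lemma 4.1.** *If $\|u\|,\|v\|\leq R$ on $[t',\tau]$, then*
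$$
-\int_{t'}^\tau(Av,\hat v)\,dt\leq\frac43(1+\rho^2)\frac{U_2^2\tau}{\mu}+\frac12|\hat v(t')|^2+\frac{2}{\underline\nu^2}|w(t')|^2. \tag{4.1}
$$

*Proof.* Call the left side $W$. All integrals below are over $[t',\tau]$. By (2.1) and (2.3),
$$
\frac{\hat\nu}2\int\|\hat v\|^2+\frac{3\mu}4\int|\hat v|^2\leq W+\frac12|\hat v(t')|^2.
$$
Since $-(Av,\hat v)\leq U_2|\hat v|+\|w\|\|\hat v\|$, Young's inequality gives
$$
W\leq\frac12\Big(W+\frac12|\hat v(t')|^2\Big)+\frac{2U_2^2\tau}{3\mu}+\frac1{\hat\nu}\int\|w\|^2.
$$
The state error solves
$$
\partial_tw+\hat\nu Aw+\mu P_Nw+B(w,w)+DB(u)w=(\nu-\hat\nu)Au.
$$
Testing with $w$ and using (2.3), we get
$$
\hat\nu\int\|w\|^2\leq|w(t')|^2+\frac{2(\hat\nu-\nu)^2U_2^2\tau}{3\mu}.
$$
Combine these bounds with $|\hat\nu-\nu|\leq\rho\hat\nu$. ∎

By (1.9), the first term on the right of (4.1) is at most $\omega_*\tau/3000$.

**Corollary 4.2.** *Assume (1.5)–(1.7). If $\mathsf W(\hat\nu;\tau)\geq\omega_*\tau$ at some $\hat\nu\in\mathscr A$, candidate or not, then*
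$$
\omega_*\tau\leq\mathsf W\leq\frac{3\eta_0^2}{\underline\nu^2N^2}\leq\frac1{6c_L^2}.
$$

*Proof.* Apply (4.1) with $t'=0$, using $\hat v(0)=0$ and $|w(0)|\leq\eta_0/N$. For the last inequality, (1.5)–(1.7) give $\eta_0^2\leq4\underline\nu\mu/(18c_L^2)\leq\underline\nu^2N^2/(18c_L^2)$. ∎

In this regime, then, the conclusion of (1.8) already follows from $|\hat\nu-\nu|\leq\rho\underline\nu$. This observation depends on the numerical value of $\omega_*$, which was not optimized in [MSW]. Theorem 3.4 holds for any constant multiple of $\omega_*$.

**Theorem 4.3.** *Assume (1.5), and let $U>0$ and $\eta\geq2$ satisfy*
$$
\mu\geq\max\Big\{\frac{18c_L^2U^2}{\underline\nu},\frac{F_1}{U}\Big\},\qquad\|u(t)\|^2\leq U^2+\eta^2e^{-\underline\nu t},\qquad\|v(0)\|\leq\eta. \tag{4.2}
$$
*Then, for all $\hat\nu\in\mathscr A$ and $t,\tau\geq0$,*
$$
|\hat v(t)|^2+\int_t^{t+1}\|\hat v\|^2\leq e^{C\eta},\qquad
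\mathsf W(\hat\nu;\tau)\leq\frac43(1+\rho^2)\frac{U_2^2\tau}{\mu}+e^{C\eta}. \tag{4.3}
$$
*In particular, if (1.5) and (1.6) hold and $\|v(0)\|\leq\eta$, then $\mathsf W\geq\omega_*\tau$ implies $\tau\leq e^{C\eta}/U_2^2$.*

The usual energy estimate gives only $e^{C\eta^2}$. We obtain the linear exponent by estimating the vorticity in $L^{4/3}$.

*Proof.* We have $4U^2\leq\frac89R^2$. By Lemma A.1, there is $t_*\leq C\log\eta$ such that $\|u\|,\|v\|\leq R$ for $t\geq t_*$. Summing (A.1) over unit intervals, with the Cauchy–Schwarz inequality for the first bound, gives
$$
\int_0^{t_*}(1+|Av|)\,dt\leq C\eta,\qquad\int_0^{t_*}|Av|^2dt\leq C\eta^2. \tag{4.4}
$$

Let $\zeta=\operatorname{curl}v$ and $\hat\zeta=\operatorname{curl}\hat v$. Split $\hat\zeta=\zeta_1+\zeta_2$, where both parts vanish initially and
$$
(\partial_t+v\cdot\nabla-\hat\nu\Delta)\zeta_1=\Delta\zeta,\qquad
(\partial_t+v\cdot\nabla-\hat\nu\Delta)\zeta_2=-\hat v\cdot\nabla\zeta-\mu P_N\hat\zeta.
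$$
The energy estimate and (4.4) give $|\zeta_1|\leq C\eta$ on $[0,t_*]$.

Advection–diffusion with a divergence-free drift does not increase the $L^{4/3}$ norm. The Calderón–Zygmund and Sobolev inequalities give $|\hat v|_4\leq C|\hat\zeta|_{4/3}$, so
$$
|\hat v\cdot\nabla\zeta|_{4/3}\leq|\hat v|_4|\nabla\zeta|\leq C|Av||\hat\zeta|_{4/3}.
$$
The finite-rank operator $P_N$ is bounded on $L^{4/3}$. Hence, for $t\leq t_*$,
$$
|\hat\zeta(t)|_{4/3}\leq C\eta+C\int_0^t(1+|Av|)|\hat\zeta|_{4/3}\,dt'.
$$
By Grönwall's inequality and (4.4), $|\hat v|\leq C|\hat\zeta|_{4/3}\leq e^{C\eta}$ on $[0,t_*]$.

At all times, (2.1) and (2.2) give
$$
\frac d{dt}|\hat v|^2+\hat\nu\|\hat v\|^2\leq C\|v\|^2(1+|\hat v|^2).
$$
Thus $\int_0^{t_*}\|\hat v\|^2\leq e^{C\eta}$. For $t\geq t_*$, (2.3) gives
$$
\frac d{dt}|\hat v|^2+\frac{\hat\nu}2\|\hat v\|^2+\mu|\hat v|^2\leq C.
$$
This proves the first bound in (4.3).

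The work done before $t_*$ is at most $\int_0^{t_*}|Av||\hat v|\,dt\leq e^{C\eta}$. Lemma 4.1 with $t'=t_*$ bounds the rest. For the last assertion, take $U=U_1$ and use (1.9). ∎

### 4.2. Kolmogorov flows

The next result covers the settings of both Theorem 3.4 and Theorem 3.5.

**Theorem 4.4.** *Assume (1.5), and let $f$ be given by (1.10) with $F>0$ sufficiently small. Let $\eta\geq2$, $\|u_0\|,\|v(0)\|\leq\eta$, $T\geq0$ and $\tau\geq T+1$. Then every candidate for $\mathsf J(\cdot\,;T,\tau)$ satisfies*
$$
|\hat\nu-\nu|\leq\frac{e^{C_F\eta-\underline\nu T/8}}{\tau-T},
$$
*and every global minimizer satisfies $|\hat\nu-\nu|\leq C_F\,\eta\,e^{-\underline\nu T/8}(\tau-T)^{-1/2}$.*

*Proof.* The enstrophy balance of (1.1) gives $\|u(t)\|^2\leq\eta^2e^{-\underline\nu t}+F_0^2/\underline\nu^2$. For small $F$, (4.2) therefore holds with $U=\max\{F_0/\underline\nu,F_1/\mu\}$.

Let $y=v-v_f$ and $\hat y=\partial_{\hat\nu}y$. Then
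$$
\partial_t\hat y+\hat\nu A\hat y+\mu P_N\hat y+DB(v_f)\hat y=-DB(y)\hat v-Ay.
$$
We have $|(DB(y)\hat v,\hat y)|\leq2|y|_4|\hat v|_4\|\hat y\|$. By (2.2) and (2.3),
$$
\frac d{dt}|\hat y|^2+\frac{\underline\nu}2|\hat y|^2\leq C\Big(\|y\|^2(1+|\hat v|^2)+|y|^2\|\hat v\|^2\Big).
$$
After multiplication by $e^{\underline\nu t/4}$, the right side has integral at most $e^{C\eta}$ over $[0,\infty)$, by Lemma A.2 and (4.3). Since $|\hat y(0)|\leq C$, we get $|\hat y(t)|\leq e^{C\eta-\underline\nu t/8}$. Using Lemma A.2 and (4.3) again,
$$
|\mathsf J'(\hat\nu;T,\tau)-(\tau-T)\mathsf j'(\hat\nu)|\leq e^{C\eta-\underline\nu T/8}.
$$
A candidate satisfies $(\hat\nu-\nu)\mathsf J'(\hat\nu)\leq0$. By (A.4), $(\hat\nu-\nu)\mathsf j'(\hat\nu)\geq cF^2(\hat\nu-\nu)^2$. The first claim follows.

For the second, Lemma A.2 and the triangle inequality in $L^2(T,\tau;H)$ give
$$
\Big|\sqrt{\mathsf J}-\sqrt{(\tau-T)\,\mathsf j}\Big|\leq C\eta e^{-\underline\nu T/4}\qquad\text{on }\mathscr A.
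$$
Now use $\mathsf J(\hat\nu)\leq\mathsf J(\nu)$, $\mathsf j(\nu)=0$ and $\mathsf j(\hat\nu)\geq cF^2(\hat\nu-\nu)^2$. ∎

**Remark 4.5.** The upper and lower bounds match in their order in $\eta$, for fixed $\mathscr A,\mu,N$. We do not determine the best constants in the exponents or their optimal dependence on $\mu$ and $N$.

## Appendix A. A priori estimates

**Lemma A.1.** *Under (1.5) and (4.2),*
$$
\|v(t)\|^2\leq4U^2+C\eta^2e^{-ct},\qquad\int_t^{t+1}|Av|^2\leq C(1+\eta^2e^{-ct}). \tag{A.1}
$$

*Proof.* Test (1.2) with $Av$. We have $\mu\|Q_Nv\|^2\leq\frac{\hat\nu}4|Av|^2$ and
$$
(f+\mu P_Nu,Av)\leq\mu(U+\|u\|)\|v\|\leq\tfrac\mu2\|v\|^2+\mu(U^2+\|u\|^2).
$$
Hence
$$
\frac d{dt}\|v\|^2+\underline\nu|Av|^2+\mu\|v\|^2\leq4\mu U^2+2\mu\eta^2e^{-\underline\nu t}. \tag{A.2}
$$
Both bounds follow by integration. ∎

For the force (1.10), the filter driven by $u_f$ has the steady state
$$
v_f=\frac{\nu k_f^2+\mu}{\hat\nu k_f^2+\mu}\,u_f, \tag{A.3}
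$$
as noted in [MSW, Section 4.2]. Its loss per unit time, $\mathsf j=\frac12|v_f-u_f|^2$, satisfies
$$
\mathsf j(\hat\nu)=\frac{|f|^2(\hat\nu-\nu)^2}{2\nu^2(\hat\nu k_f^2+\mu)^2},\qquad
\mathsf j'(\hat\nu)=\frac{|f|^2(\nu k_f^2+\mu)}{\nu^2(\hat\nu k_f^2+\mu)^3}(\hat\nu-\nu). \tag{A.4}
$$

**Lemma A.2.** *Assume (1.5) and (1.10), with $F$ sufficiently small. If $\eta\geq2$ and $\|u_0\|,\|v(0)\|\leq\eta$, then for all $\hat\nu\in\mathscr A$,*
$$
|u(t)-u_f|+|v(t)-v_f|\leq C\eta e^{-\underline\nu t/4},\qquad\int_0^\infty e^{\underline\nu t/2}\|v-v_f\|^2dt\leq C\eta^2.
$$

*Proof.* Take $F$ so small that $c_L\|u_f\|\leq\underline\nu/2$ and $\|v_f\|\leq R$. The energy estimate for $u-u_f$ gives $|u-u_f|^2\leq C\eta^2e^{-\underline\nu t}$. The difference $y=v-v_f$ solves
$$
\partial_ty+\hat\nu Ay+\mu P_Ny+B(y,y)+DB(v_f)y=\mu P_N(u-u_f).
$$
By (2.3), $\frac d{dt}|y|^2+\underline\nu\|y\|^2\leq\mu|u-u_f|^2$. Multiply by $e^{\underline\nu t/2}$, use $|y|\leq\|y\|$, and integrate. ∎

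## Appendix B. Existence of the unstable eigenfunction

*Proof of Lemma 2.2.* Recall that $\theta_0<0<\theta_1<\theta_2<\dots<1$ and $\theta_{-n}=\theta_n$. For $y>0$ and $n\geq1$, define the continued fractions
$$
r_n(y)=\cfrac{1}{y/\theta_n+\cfrac{1}{y/\theta_{n+1}+\cdots}}\,.
$$
They converge because their partial denominators are positive with divergent sum. The even convergents increase to $r_n$ and the odd ones decrease to it, so $r_n$ is continuous.

As $y\to0$, the convergent of $r_1$ of order $2i$ equals $y(\theta_2^{-1}+\theta_4^{-1}+\dots+\theta_{2i}^{-1})+O_i(y^3)$. Hence $r_1(y)/y\to\infty$ as $y\to0$. Since also $r_1(y)\leq1/y$, we can fix $y>0$ with $r_1(y)=y/(2|\theta_0|)$.

Put $b_0=1$ and $b_n=r_1\cdots r_n$. Then $b_{n-1}-b_{n+1}=yb_n/\theta_n$ for $n\geq1$. From $r_n\geq(y/\theta_1+1/y)^{-1}$ we get $r_nr_{n+1}=1-yr_n/\theta_n\leq1-c$. So $b_n$ decays exponentially.

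Set $h_n=(-1)^{n+1}b_n$ and $h_{-n}=-b_n$ for $n\geq0$. Then $h_{n+1}-h_{n-1}=yh_n/\theta_n$ for all $n\in\mathbb Z$; the case $n=0$ is the equation defining $y$. By (2.8), the smooth functions
$$
e_+=\sum_n\frac{h_n}{\theta_n}\chi_n,\qquad e_-=\sum_n(-1)^n\frac{h_n}{\theta_n}\chi_n
$$
satisfy $\mathcal Le_\pm=\pm\lambda e_\pm$ with $\lambda=k_fy/(2\sqrt2\,\pi k)$. All their coefficients are nonzero, and $(e_+,\chi_0)>0$.

By (2.9), $[e_\pm,e_\pm]=0$. Therefore
$$
[e_+,e_-]=[e_+,e_+]-2\sum_{n\text{ odd}}h_n^2/\theta_n<0.
$$
Multiply $e_\pm$ by a common positive constant so that $[e_+,e_-]=-1$.

It remains to prove (2.10). For $z\perp\psi$, write $[z,z]=|z^+|_\Theta^2-|\theta_0|\ell(z)^2$. Here $\ell(z)=(z,\chi_0)$, $z^+=z-\ell(z)\chi_0$, and $|\cdot|_\Theta=[\cdot,\cdot]^{1/2}$ is a norm equivalent to $|\cdot|$ on $\{\psi,\chi_0\}^\perp$.

The vector $e=e_++e_-$ has $[e,e]<0$. Thus $|e^+|_\Theta^2=\vartheta|\theta_0|\ell(e)^2$ for some $\vartheta<1$. The remainder $z'=z-p(z)e_+-q(z)e_-$ satisfies $[z',e_\pm]=0$, and hence $[z',e]=0$. The Cauchy–Schwarz inequality gives $|\theta_0|\ell(z')^2\leq\vartheta|z'^+|_\Theta^2$. It follows that $[z',z']\geq c|z'|^2$.

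Finally, $\mathcal N(z)=[z',z']+q(z)^2$. This is comparable to $|z'+q(z)e_-|^2=|z-p(z)e_+|^2$. ∎
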